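# Detection of Arbitrary Features in Noisy Digital Images and the Limits of Shearlet Subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pixel-averaged continuous shearlet system of an $n\times n$ image has about $n^4$ elements. We ask how many are needed to retain, up to a fixed factor, the largest coefficient of every image whose norm is at most $E$ times that coefficient. For almost every Lipschitz generator supported in the unit square, and $E$ above a power of $\log n$, the answer is $n^2\min(E,n)^2$ up to logarithmic factors. For these generators, retaining all detectable features takes $n^{4-o(1)}$ shearlets. Moreover, no Lipschitz generator supported in the unit square retains them all with $O(n^2)$ shearlets, although $\epsilon$-nets of this size exist.

## 1 Introduction

A faint structure in a noisy image is commonly found by correlating the image with a family of templates and inspecting the largest response. Shearlets are natural templates for elongated structures, since their coefficients locate edges and their directions [5, 9]. The observation is modeled as
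$$x(i)=\xi(i)+z(i),\qquad i\in I_n:=\{1,\dots,n\}^2,$$
where the $z(i)$ are independent standard normal variables and the null hypothesis is $\xi=0$.

Arias-Castro, Donoho and Huo [1] used small $\epsilon$-nets of templates to detect signals that are multiples of one template. Petersen [11] applied this idea to a digitized continuous shearlet system with about $n^4$ elements, and he admitted far more general signals. An image has a *detectable feature* as soon as one of its coefficients exceeds the noise level, whatever else it contains. Theorem 3.6 of [11] asserts that, for a Lipschitz generator, nets with $O(n^2\log n)$ elements still find such features. The underlying argument bounds the change of a coefficient on passing to the net by $\epsilon$, whereas the Cauchy–Schwarz inequality gives $\epsilon\|\xi\|$. It therefore covers the images whose norm is comparable to their largest coefficient.

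In this work we ask how many shearlets are needed to see everything that the full system sees. This is a problem of discretizing a uniform norm, a subject surveyed in [7]. Sparsification theorems for Gaussian suprema such as [10] concern only the noise. In the continuum, a fixed sampling density preserves norms of the shearlet transform if the generator is sufficiently regular [3, 4], and there is a related theory for cone-adapted systems [15]. This suggests the answer $O(n^2)$.

The digital system behaves differently. Our main result, Theorem 3.10, concerns images whose norm is at most $E$ times their largest coefficient, with $E$ above a power of $\log n$. For almost every Lipschitz generator, in the sense of prevalence [6], the required number of shearlets is $n^2\min(E,n)^2$ up to logarithmic factors. For these generators the subsampled test needs $n^{4-o(1)}$ shearlets to find all detectable features. If it is assisted by a test on $\|x\|^2$, the number is $n^{3+o(1)}$. In particular, with the normalization of Subsection 2.1, the assertion of [11, Theorem 3.6] does not hold for arbitrary signals. Smoother generators need fewer shearlets when $E\le n$, but by Theorem 3.4 none supported in the unit square retains all features with $O(n^2)$.

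The cause is aliasing. A slanted line meets the pixel grid at many different offsets, so a long digital shearlet responds to details of its generator that are finer than a pixel. The same effect underlies the slanted-edge method of optics [13]. The continuum theory accounts for such details by finer scales, which the digital system does not have.

Subsection 2.1 contains the definitions and Subsection 2.2 the upper bounds. We prove the lower bound for all generators in Subsection 3.1 and construct hidden features for almost all generators in Subsection 3.2. The results are combined and applied to testing in Subsection 3.3.

## 2 Detection by Norming Subsystems

### 2.1 Problem Setup

Fix an integer $M\ge1$. A *generator* is a real Lipschitz function $\psi\ne0$ on $\mathbb R^2$, supported in $[0,1]^2$, with $\int y_1^k\psi(y)\,dy_1=0$ for $0\le k<M$. The proofs do not use the vanishing moments. We include them to show that they do not prevent the lower bounds.

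We measure lengths in pixels. For $g=(a,s,t)$ put $\ell=\sqrt{an}$, $V=a\ell$ and
$$\Phi_gu=\Big(\frac{u_1-t_1-s(u_2-t_2)}{a},\ \frac{u_2-t_2}{\ell}\Big).$$
Primed letters refer to a second index $g'$. With $Q=[-\frac12,\frac12]^2$ and $f\in L^2(\mathbb R^2)$, define
$$f_g(i)=V^{-1/2}\int_{i+Q}f(\Phi_gu)\,du,\qquad i\in\mathbb Z^2 .$$
Then $\|f_g\|\le\|f\|_2$, where $\|\cdot\|$ is the $\ell^2$ norm. The *continuous digital shearlet system* consists of the $\psi_g$ with $g$ in
$$J_n=\{(a,s,t):\ a\in\{1,\dots,n\},\ s\in n^{-1}\mathbb Z,\ |s|\le\tfrac12,\ t\in I_n\},\qquad |J_n|\le2n^4 .$$
This is the system of [11] with two conventions fixed. We integrate over whole pixels, and the common prefactor makes the dilation unitary. Images are real functions on $I_n$, extended by zero.

The *coordinates of $g'$ relative to $g$* are $\alpha=a'/a$, $\sigma=(s'-s)\ell/a$ and $(\mu,\tau)=\Phi_gt'$. A direct computation gives
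$$\Phi_{g'}\Phi_g^{-1}y=\Big(\frac{y_1-\mu-\sigma(y_2-\tau)}{\alpha},\ \frac{y_2-\tau}{\sqrt\alpha}\Big).\tag{1}$$
Let $\pi=\pi_{\alpha,\sigma,\mu,\tau}$ be the unitary operator that composes a function with the map (1) and multiplies it by $\alpha^{-3/4}$. Then $f_{g'}=(\pi f)_g$.

For $\Gamma\subset J_n$ we write
$$\mathcal G_\Gamma(\xi)=\max_{g\in\Gamma}|\langle\xi,\psi_g\rangle|,\qquad \mathcal G=\mathcal G_{J_n},\qquad \theta_n=\sqrt{2\log(n^2)} .$$
The *reduced generalized likelihood ratio test* (GLRT) rejects the null hypothesis if $\mathcal G_\Gamma(x)$ exceeds a threshold.

**Definition 2.1** ([1, 11]). Let $\|\psi\|_2=1$. A sequence of images $\xi^{(n)}$ has a *detectable feature* if $\mathcal G(\xi^{(n)})\ge(1+\eta)\theta_n$ for some $\eta>0$ and all large $n$. A sequence of tests is *asymptotically powerful* if the sum of its two error probabilities tends to $0$, and *asymptotically powerless* if this sum tends to $1$.

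For general signals the following notion takes the place of an $\epsilon$-net.

**Definition 2.2.** Let $1\le E\le\infty$ and $0<\rho<1$. A set $\Gamma\subset J_n$ is *$(E,\rho)$-norming* if $\mathcal G_\Gamma(\xi)\ge\rho\,\mathcal G(\xi)$ for all images with $\|\psi\|_2\|\xi\|\le E\,\mathcal G(\xi)$. For $E=\infty$ all images are admitted. The least cardinality of such a set is denoted by $N_\psi(n,E,\rho)$.

This number is nondecreasing in $E$ and $\rho$. It does not change if $\psi$ is multiplied by a nonzero constant. The letters $c,C$ denote positive constants that do not depend on $n$, $E$ or the indices.

### 2.2 Detecting Features of Moderate Energy

We will cut $J_n$ into classes on which the shearlets almost lie in a space of bounded dimension. A standard volume argument then thins out each class.

**Lemma 2.3.** *Let $F$ be a finite subset of a real Hilbert space, lying within distance $\delta$ of a subspace of dimension $d$, and let $0<\rho<1$. There is $F'\subset F$ with $|F'|\le(1+\frac2{1-\rho})^d$ such that, for all $\xi$,*
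$$\max_{f\in F'}|\langle\xi,f\rangle|\ge\rho\max_{f\in F}|\langle\xi,f\rangle|-2\delta\|\xi\| .$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the subspace. The absolutely convex hull of $\Pi F$ is the unit ball of a norm on its span. Choose a maximal $F'\subset F$ whose projections have mutual distances greater than $1-\rho$ in this norm. Comparing volumes gives the bound on $|F'|$. By maximality,
$$\max_F|\langle\xi,\Pi f\rangle|\le\max_{F'}|\langle\xi,\Pi f\rangle|+(1-\rho)\max_F|\langle\xi,\Pi f\rangle| .$$
Finally, $|\langle\xi,f-\Pi f\rangle|\le\delta\|\xi\|$. ∎

**Lemma 2.4.** *Let $r\ge1$ be an integer and let the generator $\psi$ have Lipschitz derivatives of order $r-1$. For $0<h\le1$, the set $J_n$ splits into at most*
$$Cn^2h^{-1-2r/(r+1)}\log(2/h)$$
*classes with the following property. The $\psi_g$ of one class lie within $Ch^r$ of a subspace of dimension at most $C$, and within $C\sqrt h$ of each other. Here $C$ does not depend on $h$.*

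*Proof.* Fix a real scale $a\in[1,n]$ and $\kappa\in[h,1]$. Cut the slopes into $O(\ell/(\kappa a))$ intervals of length $\kappa a/\ell$. For each interval, cut the positions into $O(n^2/(\kappa a\,h\ell))$ correspondingly sheared boxes of width $\kappa a$ and height $h\ell$. This gives
$$O\big(n^2/(a^2\kappa^2h)\big)\tag{2}$$
pieces. On each piece $|\sigma|,|\mu|\le\kappa$ and $|\tau|\le h$ relative to a base point of scale $a$, which need not belong to $J_n$. All functions $\pi\psi$ below are supported in one bounded set.

*Scales at least $1/h$.* We use the base scales $a=h^{-1}(1+h)^j$, $j\ge0$, with $1\le\alpha<1+h$ and $\kappa=h$. By (2) there are $O(n^2h^{-2})$ classes in total. The Taylor polynomial of $\pi\psi$ of degree $r-1$ in $(\alpha-1,\sigma,\mu,\tau)$ lies in a fixed space of bounded dimension. The remainder is uniformly $O(h^r)$, so its digitization has norm $O(h^r)$.

*Scales below $1/h$.* We treat each integer $a$ separately, with $\alpha=1$ and $\kappa=(h^r/a)^{1/(r+1)}\in[h,\sqrt h]$. By (2) the number of classes is at most
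$$Cn^2h^{-1}\sum_{a<1/h}(ah)^{-2r/(r+1)}\le Cn^2h^{-1-2r/(r+1)}\log(2/h).$$
Mollify $\psi$ at scale $h$ with a smooth compactly supported kernel whose moments of orders $1,\dots,r-1$ vanish. The result $\tilde\psi$ satisfies $\|\psi-\tilde\psi\|_\infty\le Ch^r$. Its derivatives of order $r$ are $O(1)$, and those of order $r+1$ are $O(1/h)$.

With $\nu=\mu-\sigma\tau$ we have $\pi\tilde\psi(y)=\tilde\psi(y_1-\nu-\sigma y_2,\,y_2-\tau)$. Expand this to degree $r$ in $(\nu,\sigma,\tau)$. The remainder is an average over $\zeta\in[0,1]$ of bounded combinations of the terms
$$(\nu+\sigma y_2)^j\,\tau^{r+1-j}\,(\partial_1^j\partial_2^{r+1-j}\tilde\psi)\big(y_1-\zeta(\nu+\sigma y_2),\ y_2-\zeta\tau\big),\qquad 0\le j\le r+1 .$$
The term with $j=0$ is $O(h^r)$. Every other term has the form $\partial_1F$ with $F=O(\kappa^{r+1})$. Integrating first in $u_1$ shows that its integral over a pixel is $O(a\kappa^{r+1})=O(h^r)$. Only $O(V)$ pixels are involved, so the digitized remainder has norm $O(h^r)$.

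In both cases the relative coordinates vary by $O(\sqrt h)$ within a class. Since $\psi$ is Lipschitz, this bounds the diameter. ∎

For fixed $h$, one representative from each class gives a $C\sqrt h$-net with $O(n^2)$ elements. As in [1, 11], this controls the noise.

**Lemma 2.5.** *If $\|\psi\|_2=1$ and $\eta>0$, then $\mathbb P\{\mathcal G(z)>(1+\eta)\theta_n\}\to0$.*

*Proof.* Fix $h$ and apply the Gaussian tail bound and a union bound. With probability tending to one, the $O(n^2)$ coefficients of the net are at most $(1+\eta/2)\theta_n$ in modulus. Likewise, all coefficients differ from those of their representatives by at most $C\sqrt h\,\theta_n$. Choose $h$ with $C\sqrt h\le\eta/2$. ∎

**Theorem 2.6.** *Let $\psi$ and $r$ be as in Lemma 2.4 and let $0<\rho<1$. For $1\le E<\infty$,*
$$N_\psi(n,E,\rho)\le C\,n^2E^{\frac1r+\frac2{r+1}}\log(2E).$$
*In particular, $N_\psi(n,E,\rho)\le Cn^2E^2\log(2E)$ for every generator.*

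*Proof.* Apply Lemma 2.3, with $(1+\rho)/2$ in place of $\rho$, to each class of Lemma 2.4. The union $\Gamma$ of the selected indices satisfies $\mathcal G_\Gamma(\xi)\ge\frac{1+\rho}2\mathcal G(\xi)-Ch^r\|\xi\|$. Take $h^r=c/E$ with $c$ small. ∎

## 3 Hidden Features

Both lower bounds follow one plan. We construct many images with a large coefficient, and show that each shearlet responds strongly to only a few of them.

### 3.1 Hiding Features for an Arbitrary Generator

At a fixed horizontal frequency, shears and vertical translations act as time-frequency shifts. At high frequencies a bounded density of shearlets gives a very sparse set of such shifts. This is the situation of the density theorem for Gabor systems [12], and we exploit it through Moyal's identity. Put
$$\hat f(\omega,v)=\int f(y_1,v)e^{-2\pi\mathrm i\omega y_1}dy_1,\qquad m(\omega)=\int|\hat\psi(\omega,v)|^2dv .$$
Compact support provides a suitable band of frequencies.

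**Lemma 3.1.** *For $0<\delta\le\frac12$ there is an interval $\Omega$ with left endpoint $\omega_0>0$ such that $|\Omega|\le1$, $\omega_0|\Omega|\ge1/(20\delta)$, $m>0$ on $\Omega$, and*
$$\alpha\,m(\alpha\omega)\le2m(\omega)\qquad\text{for all }\omega\in\Omega,\ \alpha\ge1 .$$

*Proof.* The function $m$ is even, and it is the Fourier transform of a nonzero continuous function supported in $[-1,1]$. That function is not real analytic, so $m$ does not decay exponentially. Since $\psi$ is Lipschitz, $m(\omega)=O(\omega^{-2})$. Hence $q(\omega)=\omega m(\omega)$ tends to zero. Moreover, $|q^{(d)}(\omega)|\le C(|\omega|+d)(2\pi)^d$ for all $d$.

Let $\bar q(j)=\max_{\omega\ge j}q(\omega)$ for $j\in\mathbb N$. The sequence $\bar q(j)e^{\delta j}$ is unbounded, so there are arbitrarily large $j$ with
$$\bar q(j)e^{\delta j}\ge\max\{1,\ \bar q(j-1)e^{\delta(j-1)}\}.$$
Choose $\omega_0\ge j$ with $q(\omega_0)=\bar q(j)=:q_0$. Then $q_0\ge e^{-\delta\omega_0}$, $q\le q_0$ on $[\omega_0,\infty)$, and $0\le q\le2q_0$ on $[\omega_0-1,\omega_0+1]$.

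Let $T$ be the Taylor polynomial of $q$ at $\omega_0$ of degree $d=\lceil\delta\omega_0\rceil$. For large $j$ we have $d\le2\delta\omega_0$, and on $[\omega_0-1,\omega_0+1]$
$$|q-T|\le C\omega_0\frac{(2\pi)^{d+1}}{(d+1)!}\le\frac{e^{-d}}{10}\le\frac{q_0}{10}.$$
Bernstein's inequality bounds $|T'(\omega)|$ by $d\,(1-(\omega-\omega_0)^2)^{-1/2}$ times the maximum of $|T|$ on this interval. Thus $|T'|\le3dq_0$ for $|\omega-\omega_0|\le\frac12$, and $q\ge q_0/2$ on $\Omega=[\omega_0,\omega_0+\frac1{10d}]$. For $\omega\in\Omega$ and $\alpha\ge1$ we obtain $\alpha m(\alpha\omega)=q(\alpha\omega)/\omega\le q_0/\omega\le2m(\omega)$. ∎

**Lemma 3.2.** *For $0<\delta\le\frac12$ there is a real $Y\in L^2(\mathbb R^2)$ with $\langle Y,\psi\rangle=1$ and the following property. For each $\alpha\ge1$ there is a continuous function $S_\alpha(\sigma,\tau)$, vanishing for $|\tau|>\sqrt\alpha$, with $\iint S_\alpha\le40\delta$ and*
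$$\sum_{\mu\in\mu_0+\mathbb Z}|\langle Y,\pi_{\alpha,\sigma,\mu,\tau}\psi\rangle|^2\le S_\alpha(\sigma,\tau)\qquad\text{for all }\mu_0,\sigma,\tau .$$

*Proof.* Define $Y_0$ by $\hat Y_0(\omega,v)=\hat\psi(\omega,v)/(|\Omega|\,m(\omega))$ for $\omega\in\Omega$, and $\hat Y_0=0$ otherwise. Then $\langle Y_0,\psi\rangle=1$. We take $Y=\operatorname{Re}Y_0$. As $\psi$ is real, it suffices to prove the inequality for $Y_0$.

We have $\langle Y_0,\pi\psi\rangle=\int_\Omega e^{2\pi\mathrm i\omega\mu}Z(\omega,\sigma,\tau)\,d\omega$, with the continuous function
$$Z(\omega,\sigma,\tau)=\alpha^{1/4}\int\hat Y_0(\omega,v)\,\overline{\hat\psi\big(\alpha\omega,\tfrac{v-\tau}{\sqrt\alpha}\big)}\,e^{2\pi\mathrm i\omega\sigma(v-\tau)}dv .$$
It vanishes unless $-\sqrt\alpha\le\tau\le1$. Since $|\Omega|\le1$, Parseval's identity shows that the sum over $\mu$ equals $S_\alpha:=\int_\Omega|Z|^2d\omega$. Plancherel's theorem in $\sigma$, followed by integration in $\tau$, gives
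$$\iint|Z|^2d\sigma\,d\tau=\frac{\alpha\,m(\alpha\omega)}{\omega|\Omega|^2m(\omega)}\le\frac2{\omega_0|\Omega|^2}.$$
Therefore $\iint S_\alpha\le2/(\omega_0|\Omega|)\le40\delta$. ∎

At scale $a=1$ the function $Y$ oscillates much faster than the pixel grid. It can nevertheless be stored in an image along a slanted line.

**Lemma 3.3.** *Let $Y\in L^2(\mathbb R^2)$ be real and $\epsilon>0$. There are $E_0,R\ge1$ such that the following holds for all large $n$. There is a set $H_n\subset J_n$ of at least $n^3/40$ indices of scale $1$, and for each $g\in H_n$ an image $\xi^g$ with $\|\xi^g\|\le E_0$, such that for all $g'\in J_n$*
$$|\langle\xi^g,\psi_{g'}\rangle-\langle Y,\pi\psi\rangle|\le\epsilon\ \text{ if }\max(\alpha,|\sigma|)\le R,\qquad|\langle\xi^g,\psi_{g'}\rangle|\le\epsilon\ \text{ otherwise.}$$
*Here $\alpha,\sigma$ and $\pi$ refer to the coordinates of $g'$ relative to $g$.*

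*Proof.* For $s\in[0,\frac12]$ let $P_sf(y)=\int_Qf(y_1+v_1-sv_2,\,y_2)\,dv$. This is a self-adjoint contraction of $L^2$, strongly continuous in $s$. Its Fourier multiplier vanishes only on a null set, so $P_sC_c^\infty$ is dense. By compactness of $[0,\frac12]$, there is a finite set of real functions in $C_c^\infty$ that contains, for every $s$, a function $X_s$ with
$$\|P_sX_s-Y\|_2\,\|\psi\|_2\le\epsilon/2 .\tag{3}$$
For $g=(1,s,t)$ with $t\in[n/4,n/2]^2$ put $\xi^g(i)=n^{-1/4}X_s(\Phi_gi)$. Its support has $O(\sqrt n)$ rows with $O(1)$ pixels each. For large $n$ it is therefore an image of bounded norm.

The supports of $\xi^g$ and $\psi_{g'}$ share $O(\sqrt n\min(1,\alpha/|\sigma|))$ pixels, and $|\psi_{g'}|\le C\alpha^{-3/4}n^{-1/4}$. Hence
$$|\langle\xi^g,\psi_{g'}\rangle|\le C\max(\alpha,|\sigma|)^{-3/4}.$$
We fix $R$ with $CR^{-3/4}\le\epsilon$.

Now let $\max(\alpha,|\sigma|)\le R$. The functions $\pi\psi$ are uniformly bounded and uniformly Lipschitz. So are the functions $F=X_s\cdot P_s\pi\psi$, which are supported in a fixed square. With $F^{\rm per}(y)=\sum_{k\in\mathbb Z}F(y_1+k,y_2)$, the identity $\psi_{g'}=(\pi\psi)_g$ gives
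$$\langle\xi^g,\psi_{g'}\rangle=n^{-1/2}\sum_{j\in\mathbb Z}F^{\rm per}(-sj,\ j/\sqrt n)+O(n^{-1/2}).$$
Replace $F^{\rm per}$ by its Fejér mean of degree $k_0$ in the first variable. For a suitable $k_0$, independent of $F$ and $n$, this changes the right-hand side by at most $\epsilon/4$. The constant Fourier mode gives a Riemann sum equal to $\int F+O(n^{-1/2})$. By summation by parts, the mode $k\ne0$ contributes $O(n^{-1/2}/\operatorname{dist}(ks,\mathbb Z))$.

Discard the $o(n)$ slopes for which $\operatorname{dist}(ks,\mathbb Z)<n^{-1/4}$ for some $1\le k\le k_0$. The remaining $(1-o(1))n^3/32$ indices form $H_n$. For these, $\langle\xi^g,\psi_{g'}\rangle$ is within $\epsilon/2$ of $\int F=\langle P_sX_s,\pi\psi\rangle$ when $n$ is large. Now use (3). ∎

**Theorem 3.4.** *For every generator $\psi$ and every $0<\rho<1$,*
$$\lim_{E\to\infty}\ \liminf_{n\to\infty}\ \frac{N_\psi(n,E,\rho)}{n^2}=\infty .$$

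*Proof.* We may assume $\|\psi\|_2=1$. Fix $\delta$, take $Y$ from Lemma 3.2, and apply Lemma 3.3 with $\epsilon=\rho/4$. The choice $g'=g$ gives $\mathcal G(\xi^g)\ge3/4$.

Let $\Gamma$ be $(2E_0,\rho)$-norming. For each $g\in H_n$ there is $g'\in\Gamma$ with $|\langle\xi^g,\psi_{g'}\rangle|\ge3\rho/4$. This forces
$$\max(\alpha,|\sigma|)\le R\quad\text{and}\quad|\langle Y,\pi\psi\rangle|\ge\rho/2 .\tag{4}$$
Fix $g'$, so that $\alpha=a'$ is a fixed integer. The pair $(s,t_2)$ is determined by $(\sigma,\tau)\in(n^{-1/2}\mathbb Z)^2$. Given this pair, $\mu$ runs through part of a coset of $\mathbb Z$ as $t_1$ varies. The number of $g$ satisfying (4) is therefore at most
$$\frac4{\rho^2}\sum_{\sigma,\tau\in n^{-1/2}\mathbb Z,\ |\sigma|\le R}S_\alpha(\sigma,\tau)\le\frac4{\rho^2}\cdot41\,\delta n .$$
The last step holds for large $n$, by convergence of Riemann sums for the finitely many integers $\alpha\le R$. Thus $|\Gamma|\ge\rho^2n^2/(6560\,\delta)$, and $\delta$ was arbitrary. ∎

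### 3.2 Hiding Features for Almost Every Generator

A typical Lipschitz function has texture at all resolutions, and this leads to a much stronger bound. Fix $B\in C_c^\infty((-1,2)^2)$ with $B=1$ on $[0,1]^2$, such that $b=\partial_1B$ has $M$ vanishing moments in $y_1$. A tensor product, with its first factor adjusted on $(1,2)$, has these properties.

For dyadic $K\ge8$ and $p\in\{1,\dots,K-2\}^2$, let $b^p(y)=K^{-1}b(Ky-p)$. This function is supported in the cell $D_p=K^{-1}(p+[-1,2]^2)\subset[0,1]^2$. With independent uniform random signs $\varepsilon_{K,p}$ put
$$\varphi^K=\sum_p\varepsilon_{K,p}\,b^p,\qquad\Psi=\sum_{k\ge3}k^{-2}\varphi^{2^k}.$$
The $\varphi^K$ are bounded in $C^1$, so the series converges in $C^1$, uniformly in the signs.

**Definition 3.5.** A property holds for *almost every generator* if, for every $\psi^0$ that is a generator or zero, it holds for $\psi^0+\Psi$ with probability one.

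Such a property is prevalent in the sense of [6], and it holds on a dense set in the Lipschitz norm. In this subsection, constants depend only on $B$ and on the Lipschitz constant of $\psi^0$.

Let $n$ be large and $\lambda=\log^6n$. We call a dyadic $K$ *admissible* if $\lambda^4\le K\le n\lambda^{-17}$. For such $K$ let
$$H_{n,K}=\Big\{g\in J_n:\ \frac K\lambda\le a\le\frac{2K}\lambda,\ \ \frac1{4\lambda}\le s\le\frac1{2\lambda},\ \ t\in\Big[\frac n4,\frac n2\Big]^2\Big\}.$$
This set has at least $cKn^3\lambda^{-2}$ elements. For $g\in H_{n,K}$ the set $\Phi_g^{-1}D_p$ is a parallelogram of width $3w$ and height $3L$, where $w=a/K$ and $L=\ell/K$. We have
$$\frac1\lambda\le w\le\frac2\lambda,\qquad2\le\frac ws\le8,\qquad L\ge\lambda^8,\qquad\frac V{K^2}=wL\ge\lambda^7.\tag{5}$$
So the cells are much thinner than a pixel, but they cross many columns of pixels.

Let $\Delta f(i)=2f(i)-f(i_1,i_2+1)-f(i_1,i_2-1)$, and define
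$$f_p=\frac Kw\,(b^p)_g,\qquad e_p=\Delta f_p,\qquad\xi^g=\sum_p\varepsilon_{K,p}\,e_p .$$
Since $\ell=o(n)$, the function $\xi^g$ is supported in $I_n$. We will see that $\Delta$ preserves the thin cells and suppresses the response to the rest of the generator.

**Lemma 3.6.** *We have $|e_p|\le CV^{-1/2}$, and the support of $e_p$ lies within distance $C$ of $\Phi_g^{-1}D_p$. Each pixel lies in the supports of at most $C$ of the $e_p$ and $f_p$. Moreover,*
$$\|e_p\|+\|f_p\|\le C/K,\qquad\langle e_p,f_p\rangle\ge c/K^2 .$$
*Consequently $\|\xi^g\|\le C$, and for all $v\in\ell^2(\mathbb Z^2)$*
$$\sum_p\langle e_p,v\rangle^2+\sum_p\langle f_p,v\rangle^2\le CK^{-2}\|v\|^2.\tag{6}$$

*Proof.* Integration in $u_1$ shows that $V^{1/2}f_p(i)$ is the mean of $B(K\Phi_gu-p)$ over the right edge of the pixel $i+Q$, minus its mean over the left edge. This gives the pointwise bound and the statement on the support. The map $K\Phi_g$ sends a vertical edge to a segment of length at most $s/w+1/L\le1$. Each such edge therefore meets boundedly many cells.

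The parallelogram $\Phi_g^{-1}D_p$ meets $O(sL)$ of the lines $u_1\in\mathbb Z+\frac12$, each in a segment of length at most $3w/s\le24$. So $f_p$ has $O(sL)=O(V/K^2)$ nonzero entries, and $O(1)$ in each column. This bounds the norms.

On the smaller parallelogram where $K\Phi_gu-p\in[0,1]^2$ we have $B=1$. It meets at least $sL-2$ of these lines in a segment of length $w/s\ge2$, and each such segment contains the whole right edge of a pixel. The left edge of that pixel misses $\Phi_g^{-1}D_p$, because $3w<1$. Hence $f_p=V^{-1/2}$ at this pixel. Its column has only $O(1)$ nonzero entries, so it contains two adjacent entries differing by at least $cV^{-1/2}$. Therefore
$$\langle e_p,f_p\rangle=\sum_i|f_p(i_1,i_2+1)-f_p(i)|^2\ge c\,sL/V\ge c/K^2 .$$
The last assertions follow from the bounded overlap and the Cauchy–Schwarz inequality. ∎

**Lemma 3.7.** *Let $\phi$ be Lipschitz and supported in $[0,1]^2$. For $g\in H_{n,K}$ and $g'\in J_n$,*
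$$\sum_p\langle e_p,\phi_{g'}\rangle^2\le C\operatorname{Lip}(\phi)^2\,\lambda^{-4}K^{-2}.$$

*Proof.* We may assume $\operatorname{Lip}(\phi)=1$. Suppose first that $|s'|\le1/\lambda$ or $a'\ge\lambda^2$. Put
$$F(v,y_2)=\int_{-1/2}^{1/2}\phi\Big(\frac{v+v_1}{a'},\,y_2\Big)dv_1 .$$
Then $\partial_vF$ is Lipschitz in $v$ with constant $2/a'$, and $F$ is Lipschitz in $y_2$ with constant $1$. The number $V'^{1/2}\phi_{g'}(i)$ is an average of values of $F$. Replacing $i_2$ by $i_2\pm1$ moves their arguments by $\pm(-s',1/\ell')$. Hence
$$|\Delta\phi_{g'}|\le CV'^{-1/2}\Big(\frac{s'^2}{a'}+\frac1{\ell'}\Big)\le CV'^{-1/2}\lambda^{-2}.$$
The support has $O(V')$ pixels, so $\|\Delta\phi_{g'}\|\le C\lambda^{-2}$. Since $\langle e_p,\phi_{g'}\rangle=\langle f_p,\Delta\phi_{g'}\rangle$, the claim follows from (6).

Otherwise $a'<\lambda^2$ and $|s-s'|\ge1/(2\lambda)$. The support of $e_p$ lies within $O(1)$ of a line with direction $(s,1)$, and that of $\phi_{g'}$ within $O(a')$ of a line with direction $(s',1)$. They share $O(\lambda^3)$ pixels. The Cauchy–Schwarz inequality, the bounded overlap and (5) give
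$$\sum_p\langle e_p,\phi_{g'}\rangle^2\le C\lambda^3V^{-1}\|\phi_{g'}\|^2\le C\lambda^{-4}K^{-2}.\qquad∎$$

It remains to study the response to the texture $\varphi^K$ itself. The number $\langle\xi^g,(\varphi^K)_{g'}\rangle$ is a quadratic form in the signs, with the deterministic matrix $A_{pq}=\langle e_p,(b^q)_{g'}\rangle$. We call $g'\in J_n$ a *neighbor* of $g\in H_{n,K}$ if $|\operatorname{tr}A|>1/(\lambda^2K)$.

**Lemma 3.8.** *We have $\|A\|_{\rm HS}\le CK^{-2}$, and $\operatorname{tr}A\ge c/(\lambda K)$ if $g'=g$. Every neighbor $g'$ of $g$ satisfies $|a/a'-1|\le C/\lambda$. Each $g'$ is a neighbor of at most $C\lambda^9n/K$ elements of $H_{n,K}$.*

*Proof.* Since $\|b^q\|_2\le CK^{-2}$, inequality (6) gives $\sum_{p,q}A_{pq}^2\le CK^{-4}$. If $g'=g$, then $A_{pp}=(w/K)\langle e_p,f_p\rangle\ge c/(\lambda K^3)$, which bounds the trace from below.

Let $g'$ be a neighbor of $g$. As $|A_{pp}|\le CK^{-3}$, there are at least $cK^2\lambda^{-2}$ indices $p$ with $A_{pp}\ne0$. For each of them there is $y^p\in D_p$ such that $\Phi_{g'}^{-1}y^p$ lies within $O(1)$ of $\Phi_g^{-1}D_p$. The Lipschitz constant of $\Phi_g$ is $O(\lambda/K)$, so
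$$|\Phi_g\Phi_{g'}^{-1}y^p-y^p|\le C\lambda/K .$$
Let $F$ be either coordinate of the affine map $\Phi_g\Phi_{g'}^{-1}-\mathrm{id}$. If $\nabla F\ne0$, the corresponding points $p/K$ lie in a strip of width $C(1+\lambda/|\nabla F|)/K$. Such a strip contains at most $CK(1+\lambda/|\nabla F|)$ points of $K^{-1}\mathbb Z^2\cap[0,1]^2$. Since $K\ge\lambda^4$, it follows that $|\nabla F|\le C\lambda^3/K$, and then also $|F(0)|\le C\lambda^3/K$.

By (1), the coordinates of $g$ relative to $g'$ satisfy
$$|\alpha-1|,\ |\sigma|,\ |\mu|,\ |\tau|\le\beta:=C\lambda^3/K\le C/\lambda .$$
In particular, $a'$ is comparable to $K/\lambda$, and $\beta\ell'\ge\beta a'\ge1$. For given $g'$ this leaves $O(\beta a')$ scales, $O(n\beta a'/\ell')=O(\beta\ell')$ slopes and $O(\beta^2a'\ell')$ positions. The product is $O(\beta^4a'^3n)=O(\lambda^9n/K)$. ∎

We use two concentration inequalities for a vector $\varepsilon$ of independent uniform signs. Hoeffding's inequality states that $\mathbb P\{|\langle\varepsilon,v\rangle|>u\|v\|\}\le2e^{-u^2/2}$. The Hanson–Wright inequality [14] gives $\mathbb P\{|\varepsilon^TA\varepsilon-\operatorname{tr}A|>u\|A\|_{\rm HS}\}\le2e^{-cu}$ for $u\ge1$.

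**Lemma 3.9.** *For almost every generator $\psi$ the following holds for all large $n$, all admissible $K$ and all $g\in H_{n,K}$. We have*
$$0<\|\psi\|_2\|\xi^g\|\le\lambda^2K\,\mathcal G(\xi^g),$$
*and every $g'\in J_n$ that is not a neighbor of $g$ satisfies*
$$|\langle\xi^g,\psi_{g'}\rangle|<(\log n)^{-3}\,\mathcal G(\xi^g).$$

*Proof.* Write $\psi=\psi^0+\Psi=\phi+\kappa\varphi^K$, where $\kappa=(\log_2K)^{-2}\in[c\log^{-2}n,\,1]$. The function $\phi$ is independent of the signs of level $K$, and its Lipschitz constant has a deterministic bound. Condition on $\phi$ and apply the two inequalities with Lemmas 3.7 and 3.8. For given $K,g,g'$, with probability at least $1-n^{-11}$,
$$|\langle\xi^g,\psi_{g'}\rangle-\kappa\operatorname{tr}A|\le\frac{C\sqrt{\log n}}{\lambda^2K}+\frac{C\log n}{K^2}\le\frac{C\sqrt{\log n}}{\lambda^2K}.$$
There are $O(n^8\log n)$ such triples. By the Borel–Cantelli lemma, almost surely this holds for all of them once $n$ is large.

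The choice $g'=g$ gives $\mathcal G(\xi^g)\ge c/(\lambda K\log^2n)$. The first claim follows, since $\|\psi\|_2\|\xi^g\|\le C$. If $g'$ is not a neighbor of $g$, then
$$|\langle\xi^g,\psi_{g'}\rangle|\le\frac{C\sqrt{\log n}}{\lambda^2K}\le C(\log n)^{-7/2}\,\mathcal G(\xi^g).\qquad∎$$

The transposed shearlets $\psi_{g'}(i_2,i_1)$ of the second cone obey the same bound, so they do not reveal these images either. In Lemma 3.7, the case $a'\ge\lambda^2$ follows from the Lipschitz continuity of $\phi$, and otherwise the supports share only $O(\lambda^2)$ pixels. In Lemma 3.8, the affine map reverses orientation and cannot be close to the identity, so no transposed shearlet is a neighbor.

### 3.3 Detecting All Features

We now combine the upper and lower bounds. The powers of the logarithm have not been optimized.

**Theorem 3.10.** *For every generator, every $0<\rho<1$, all $n\ge2$ and all $1\le E\le\infty$,*
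$$N_\psi(n,E,\rho)\le C_{\psi,\rho}\,n^2\min(E,n)^2\log n .$$
*For almost every generator and all large $n$,*
$$N_\psi(n,E,\rho)\ge\frac{n^2\min(E,n)^2}{\log^{276}n}\qquad\text{whenever }\ \log^{42}n\le E\le\infty\ \text{ and }\ \log^{-3}n\le\rho<1 .$$

*Proof.* The upper bound follows from Theorem 2.6 and $|J_n|\le2n^4$.

For the lower bound, let $K$ be the largest power of two not exceeding $\min(E\lambda^{-2},n\lambda^{-17})$. It is admissible, and $K\ge\frac12\min(E,n)\lambda^{-17}$. By Lemma 3.9, an $(E,\rho)$-norming set $\Gamma$ contains a neighbor of every $g\in H_{n,K}$. Lemma 3.8 gives
$$|\Gamma|\ge\frac{cKn^3\lambda^{-2}}{\lambda^9n/K}=c\,n^2K^2\lambda^{-11}\ge n^2\min(E,n)^2\lambda^{-46}.\qquad∎$$

Finally we return to testing. An image with very large norm is easily found by an *energy test*, which rejects if $\|x\|^2$ exceeds a threshold. We therefore also consider the *combined test*, which rejects if the reduced GLRT or the energy test does.

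**Theorem 3.11.** *Let the generator be rescaled so that $\|\psi\|_2=1$, and let $\eta>0$. For every generator the following hold.*

1. *There are sets $\Gamma_n$ with $O(n^3\log n)$ elements for which a combined test is asymptotically powerful against all sequences with $\mathcal G(\xi^{(n)})\ge(1+\eta)\theta_n$. If $\psi\in C^\infty$, then $O(n^{2+\epsilon})$ elements suffice for every $\epsilon>0$.*
2. *If $|\Gamma_n|=O(n^2)$, there are images with $\mathcal G(\xi^{(n)})=2\theta_n$ and $\|\xi^{(n)}\|=O(\theta_n)$ against which the reduced GLRT with threshold $(1+\eta)\theta_n$ is asymptotically powerless.*

*For almost every generator the following hold as well, with arbitrary GLRT thresholds $\vartheta_n\ge1$ and arbitrary energy thresholds.*

3. *If $|\Gamma_n|\le n^4/\log^{280}n$, there are images with $\mathcal G(\xi^{(n)})=2\theta_n$ against which the reduced GLRT is asymptotically powerless.*
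4. *If $|\Gamma_n|\le n^3/\log^{280}n$, there are such images against which the combined test is asymptotically powerless.*

*Proof.* (1) Take $\Gamma_n$ from Theorem 2.6 with $E=\sqrt n$ and $\rho=(1+2\eta/3)/(1+\eta)$. Use the thresholds $(1+\eta/3)\theta_n$ and $n^2+n\log n$. The variable $\|x\|^2$ has mean $n^2+\|\xi\|^2$ and variance $2n^2+4\|\xi\|^2$. By Lemma 2.5 and Chebyshev's inequality, the probability of a false rejection tends to zero.

If $\|\xi\|\le\sqrt n\,\mathcal G(\xi)$, some coefficient indexed by $\Gamma_n$ has variance at most one and mean of modulus at least $(1+2\eta/3)\theta_n$. The GLRT then rejects with probability tending to one. Otherwise $\|\xi\|^2\ge4n\log n$, and the energy test does so by Chebyshev's inequality.

(2) Let $\rho=\min(\eta,1)/4$. By Theorem 3.4 there is a finite $E$ such that $\Gamma_n$ is not $(E,\rho)$-norming for any large $n$. Rescale a violating image so that $\mathcal G(\xi)=2\theta_n$. Then $\|\xi\|\le2E\theta_n$ and $\mathcal G_{\Gamma_n}(\xi+z)\le\eta\theta_n/2+\mathcal G(z)$. By Lemma 2.5 the test accepts with probability tending to one under both hypotheses.

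(3) Theorem 3.10 with $E=\infty$ and $\rho=\log^{-3}n$ provides images with $\mathcal G(\xi)=2\theta_n$ and $\mathcal G_{\Gamma_n}(\xi)\le\epsilon_n:=4\log^{-5/2}n$. The decisions for $z$ and for $\xi+z$ can differ only if
$$|\mathcal G_{\Gamma_n}(z)-\vartheta_n|\le\epsilon_n .\tag{7}$$
By a union bound, with probability tending to one all coefficients of $z$ with standard deviation below $1/\log n$ have modulus at most $1/2$. They may therefore be ignored in (7).

For the others we use Nazarov's inequality [2]. It states that the maximum of $k$ centered jointly Gaussian variables with standard deviations at least $\varsigma$ falls into a given interval of length $u$ with probability at most $(u/\varsigma)(\sqrt{2\log k}+2)$. Applied to the coefficients and their negatives, it bounds the probability of (7) by $O(\epsilon_n\log^{3/2}n)+o(1)=o(1)$.

(4) Repeat this argument with $E=\sqrt n/\log n$. Then $\|\xi\|^2=o(n)$, so $(\|\xi+z\|^2-\|z\|^2)/n\to0$ in probability. Since $(\|z\|^2-n^2)/n$ has a continuous limit law, the decisions of the energy test for $z$ and $\xi+z$ also agree with probability tending to one. ∎

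The subsystems $\mathcal{CDSH}^{\delta,\omega,\nu}$ of [11], regarded as subsets of $J_n$, use the scales $a=\lceil2^{\delta k}\rceil$ with $O(n^2/a^2)$ elements each. They thus have $O(n^2)$ elements, and part 2 applies to each of them.

In [11, Theorem 3.6] the parameters may depend on the sequence of signals. For almost every generator, one sequence defeats all parameters. Take $\xi^g$ with $a=\lceil\sqrt n\,\rceil$ and a dyadic $K\in[\lambda a/2,\lambda a]$, rescaled so that $\mathcal G=2\theta_n$. By Lemma 3.8, all neighbors of $g$ have scale $(1+o(1))\sqrt n$. For any $\delta$, the subsystem contains no such scale when $n=\lceil2^{\delta(2k+1)}\rceil$ and $k$ is large. By Lemma 3.9 and the proof of part 3, its GLRT is powerless along these $n$.

### 3.4 Open Questions

*What is the exponent for smoother generators?*

Theorem 3.10 shows that the exponent $\frac1r+\frac2{r+1}$ of Theorem 2.6 is optimal for $r=1$. For $r\ge2$ our only lower bound is Theorem 3.4, which gives no rate. The growth of $N_\psi$ for a fixed spline generator is of particular interest.

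*Can another digitization restore $O(n^2)$?*

Our lower bounds concern pixel averaging and rely on the aliasing it produces. We do not know whether an anti-aliasing filter, or a filter bank construction as in [8], yields norming subsystems of size $O(n^2)$ for all images.

*Structured images*

The images constructed here are fine textures. For cartoon-like images, much smaller subsystems may be norming even when $E$ is large.
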